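# Total positivity of Markov kernels of Archimedean copulas: a short proof via associativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Tschimpke proved that three properties of a bivariate Archimedean copula are equivalent: total positivity of order 2 of its Markov kernel (MK-TP2), stochastic increasingness (SI), and log-convexity of the negative left derivative of its co-generator. We give a short, self-contained proof which, like theirs, assumes neither strictness nor smoothness. The equivalence of MK-TP2 and SI follows by differentiating the associative law, so it holds for every associative copula. The generator criterion follows by averaging. Combined with a scaling argument, the same averaging lemma gives a necessary and sufficient condition for a bivariate extreme value copula to be MK-TP2.

**Keywords:** Archimedean copula, associativity, Markov kernel, total positivity

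## 1 Introduction

Positive dependence between two continuous random variables can be expressed through the Markov kernel of their copula. Stochastic increasingness (SI) requires the conditional distribution functions to decrease in the conditioning variable (see, e.g., [6, 8]). Total positivity of order 2 of the kernel (MK-TP2) requires the same of suitable ratios of their values (see [1, 3, 5]). The second property is stronger in general: the average of the independence copula and the comonotonicity copula is SI but not MK-TP2 [3, Example 3.5].

For Archimedean copulas with a sufficiently smooth co-generator $\psi$, it has long been known that SI amounts to log-convexity of $-\psi'$ (see [2, 7]). Fuchs and Tschimpke [3, Theorem 4.6] removed the regularity assumptions and showed that both conditions are also equivalent to MK-TP2. Multivariate versions, for strict generators under differentiability assumptions, have since appeared in [4, 9].

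The proof in [3] works with the generator throughout. It starts from a known formula for the Markov kernel and excludes jumps of $D^-\psi$ by an $\varepsilon$–$\delta$ construction. It then obtains log-convexity from midpoint convexity, and returns to MK-TP2 through a composition theorem for 2-increasing functions.

In the present paper we observe that the passage from SI to MK-TP2 needs no generator. Write $k(u,v)$ for the left derivative of an SI copula $C$ with respect to $u$. If $C$ is associative, the chain rule gives
$$
k\big(u,C(v,w)\big)=k\big(C(u,v),w\big)\,k(u,v).
$$
Thus the ratios that occur in MK-TP2 are themselves values of the kernel, and SI already says that they are monotone. We are not aware of an earlier use of associativity for this purpose. The generator criterion is then a separate statement. We obtain it from one difference quotient and an elementary form of a classical fact on functions with non-decreasing increments, without any analysis of jumps.

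A second part of [3] gives some necessary and some sufficient conditions for an extreme value copula to be MK-TP2. We derive these conditions [3, Theorem 5.6] from a single equivalence.

Section 2 fixes notation, and Section 3 recalls the two dependence properties. Section 4 proves the main theorem. Section 5, which is not needed for that proof, treats extreme value copulas. Section 6 contains the averaging lemma.

## 2 Notation and preliminaries

Let $\mathbb I:=[0,1]$. All copulas are bivariate. The *sections* $C_v(u):=C(u,v)$ of a copula $C$ are non-decreasing and Lipschitz. A Markov kernel $K$ from $\mathbb I$ to the Borel sets of $\mathbb I$ is a *version of the Markov kernel of $C$* if
$$
C(u,v)=\int_0^u K(s,[0,v])\,ds\qquad\text{for all }u,v\in\mathbb I. \tag{2.1}
$$

We write $D^-$ and $D^+$ for the left and right derivatives, and use the following facts from calculus.

- A convex or concave function on an open interval has finite one-sided derivatives. Its left derivative is left-continuous and its right derivative is right-continuous.
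- If a locally Lipschitz function has a left (or right) derivative everywhere, then it is the integral of that derivative. It is concave if and only if that derivative is non-increasing.
- The chain rule holds for left derivatives when the inner function is non-decreasing.

## 3 Dependence properties

A function $f$ is *TP2* on $\Omega\subseteq\mathbb R^2$ if
$$
f(u_1,v_1)f(u_2,v_2)-f(u_1,v_2)f(u_2,v_1)\ge0 \tag{3.1}
$$
for every rectangle $[u_1,u_2]\times[v_1,v_2]\subseteq\Omega$. Following [3], we call a copula

- *SI* if some version $K$ makes $u\mapsto K(u,[0,v])$ non-increasing on $(0,1)$ for every $v\in(0,1)$;
- *MK-TP2* if some version $K$ makes $(u,v)\mapsto K(u,[0,v])$ TP2 on $(0,1)^2$.

The next lemma is standard (compare [5, 8]). We include its proof to settle the choice of version.

**Lemma 3.1.** *Let $C$ be a copula.*

1. *$C$ is SI if and only if all its sections are concave. In this case $C(u,v)\ge uv$, and there is a version $K$ with*
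$$K(u,[0,v])=k(u,v):=D^-C_v(u)\qquad\text{for all }u\in(0,1),\ v\in\mathbb I.$$
2. *If $C$ is MK-TP2, then $C$ is SI.*

**Proof.** (1) By (2.1), SI implies that the sections are concave. Conversely, suppose they are concave. Then $C_v(0)=0$ and $C_v(1)=v$ give $C(u,v)\ge uv$, and
$$
k(u,v)=\inf_{0\le s<u}\frac{C(u,v)-C(s,v)}{u-s}.
$$
Each quotient is a continuous distribution function in $v$. Their infimum is non-decreasing and upper semicontinuous, hence right-continuous, and equals $1$ at $v=1$. So $k(u,\cdot)$ is a distribution function. Since $k(\cdot,v)$ is non-increasing and integrates to $C_v$, it defines a version as required in the definition of SI.

(2) Let $K$ be a TP2 version. By (2.1), $K(u,[0,1))=1$ for almost all $u$. Letting $v_2\uparrow1$ in (3.1) shows that $K(\cdot,[0,v_1])$ is non-increasing on this set of full measure. Hence the sections are concave, and (1) applies. ∎

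## 4 Archimedean copulas

A *generator* is a continuous, convex, strictly decreasing function $\varphi:\mathbb I\to[0,\infty]$ with $\varphi(1)=0$. Its *co-generator* $\psi$ equals $\varphi^{-1}$ on $[0,\varphi(0))$ and $0$ on $[\varphi(0),\infty]$, and is convex. The corresponding Archimedean copula is
$$
C(u,v)=\psi\big(\varphi(u)+\varphi(v)\big).
$$
It is called *strict* if $\varphi(0)=\infty$. As in [3], a function on $(0,\infty)$ is *log-convex* if it is positive and its logarithm is convex.

Every Archimedean copula is *associative*, that is,
$$
C\big(u,C(v,w)\big)=C\big(C(u,v),w\big).
$$
Indeed, $\varphi(\psi(x))=\min\{x,\varphi(0)\}$, so both sides equal $\psi(\varphi(u)+\varphi(v)+\varphi(w))$. The first step uses only this property.

**Lemma 4.1.** *Every associative copula that is SI is MK-TP2.*

**Proof.** Let $0<v_1\le v_2<1$. By the intermediate value theorem there is $w\in\mathbb I$ with $v_1=C(v_2,w)$. Associativity gives $C_{v_1}=C_w\circ C_{v_2}$. The map $C_{v_2}$ sends $(0,1)$ into itself, because $uv_2\le C(u,v_2)\le u$. Taking left derivatives, we obtain
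$$
k(u,v_1)=\rho(u)\,k(u,v_2),\qquad\text{where }\rho(u):=k\big(C(u,v_2),w\big).
$$
By SI, $\rho$ is non-increasing. Hence, for $0<u_1\le u_2<1$,
$$
k(u_1,v_1)k(u_2,v_2)-k(u_1,v_2)k(u_2,v_1)=\big(\rho(u_1)-\rho(u_2)\big)\,k(u_1,v_2)\,k(u_2,v_2)\ge0 .
$$
So the version in Lemma 3.1 is TP2. ∎

The second step translates SI into a condition on $\psi$. The ratio in (4.1) below is the usual expression for the conditional distribution function (see [2, 3, 7]). We need it only as a derivative of the sections.

**Lemma 4.2.** *An Archimedean copula $C$ is SI if and only if $g:=-D^-\psi$ is log-convex.*

**Proof.** If $C$ is not strict, both conditions fail: $C(u,u)=0<u^2$ for small $u>0$, and $g$ vanishes on $(\varphi(0),\infty)$.

Let $C$ be strict. Then $\psi$ is a convex, decreasing bijection from $(0,\infty)$ onto $(0,1)$, so $g$ is positive, non-increasing and left-continuous. For $u=\psi(x)$ and $v=\psi(y)$,
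$$
D^+C_v(u)=\lim_{\delta\downarrow0}\frac{\psi(x+y-\delta)-\psi(x+y)}{\psi(x-\delta)-\psi(x)}=\frac{g(x+y)}{g(x)}. \tag{4.1}
$$
Since $u$ decreases as $x$ increases, the sections are concave if and only if
$$
x\mapsto\log g(x+y)-\log g(x)
$$
is non-decreasing for every $y>0$. By Lemma 6.1, this holds if and only if $\log g$ is convex. ∎

Together these lemmas give the theorem of Fuchs and Tschimpke [3, Theorem 4.6].

**Theorem 4.3.** *For every Archimedean copula $C$ with co-generator $\psi$, the following are equivalent:*

- (a) *$C$ is MK-TP2.*
- (b) *$C$ is SI.*
- (c) *$-D^-\psi$ is log-convex.*

**Proof.** Lemma 3.1 gives (a) ⇒ (b), Lemma 4.1 gives (b) ⇒ (a), and Lemma 4.2 gives (b) ⇔ (c). ∎

**Remark 4.4.** The equivalence of (a) and (b) has been proved for all associative copulas, including non-Archimedean ones such as $\min\{u,v\}$. Continuity of $D^-\psi$ for SI copulas, which is a preliminary step in [3, Lemma 4.3], is here a consequence of (c).

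## 5 Extreme value copulas

A *Pickands dependence function* is a convex function $A$ on $\mathbb I$ with $\max\{t,1-t\}\le A(t)\le1$. It defines the extreme value copula
$$
C(u,v)=(uv)^{A(h(u,v))},\qquad h(u,v):=\frac{\log u}{\log(uv)},\qquad u,v\in(0,1).
$$
As in [3], put $F_A(t):=A(t)+(1-t)D^+A(t)$ for $t\in[0,1)$. This is the value at $1$ of the right tangent to $A$ at $t$. By convexity and $D^+A\ge-1$, the function $F_A$ is non-decreasing and right-continuous, and
$$
\max\{0,2t-1\}\le F_A(t)\le1 .
$$

Write $x=-\log u$, $y=-\log v$ and $\ell(x,y):=(x+y)A\big(x/(x+y)\big)$, so that $C=e^{-\ell}$. The right derivative of $\ell$ in $x$ is $F_A\big(x/(x+y)\big)$. This yields the known formula (see [12])
$$
k(u,v):=D^-C_v(u)=\frac{C(u,v)}{u}\,F_A\big(h(u,v)\big). \tag{5.1}
$$
It also yields two known properties of $C$ (see [5, 6]). Since $F_A\le1$, the function $x-\ell$ is non-decreasing in $x$. Thus both factors in (5.1) are non-increasing in $u$, and $C$ is SI. Since $F_A\big(x/(x+y)\big)$ is non-increasing in $y$, the function $-\ell$ is 2-increasing, and so $C$ is TP2.

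Finally, define
$$
G(s):=F_A\Big(\frac1{1+e^s}\Big)\quad(s\in\mathbb R),\qquad b:=\sup\{s:G(s)>0\}\in[0,\infty].
$$
The function $G$ is non-increasing and left-continuous.

**Theorem 5.1.** *For every extreme value copula $C$ with Pickands dependence function $A$, the following are equivalent:*

- (a) *$C$ is MK-TP2.*
- (b) *$F_A\circ h$ is TP2 on $(0,1)^2$.*
- (c) *$\log G$ is concave on $(-\infty,b)$.*

**Proof.** (b) ⇒ (a). By (5.1), $k$ is a product of non-negative TP2 functions and is therefore TP2. By Lemma 3.1, it is a version.

(a) ⇒ (b). Take a TP2 version and $u_1<u_2$. For small $\delta>0$, integrate (3.1) in the two first arguments over $(u_1-\delta,u_1)\times(u_2-\delta,u_2)$. Divide by $\delta^2$ and let $\delta\downarrow0$. By (2.1), this shows that $k$ is TP2. Hence, for every $\varepsilon>0$, so is
$$
(u,v)\mapsto k(u^\varepsilon,v^\varepsilon)=\Big(\frac{C(u,v)}u\Big)^{\varepsilon}F_A\big(h(u,v)\big).
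$$
Letting $\varepsilon\downarrow0$ gives (b).

(b) ⇔ (c). Put $p=\log(-\log u)$ and $q=\log(-\log v)$. Then $F_A(h(u,v))=G(q-p)$. Both substitutions reverse the order, so (b) is equivalent to
$$
G(s)\,G(r-\delta)\le G(r)\,G(s-\delta)\qquad\text{for all }r\le s,\ \delta>0 .
$$
This is trivial for $s>b$, and the case $s=b$ follows from the case $s<b$ by left-continuity. For $s<b$ it says that $-\log G$ has non-decreasing increments. Lemma 6.1 completes the proof. ∎

The implication (b) ⇒ (a) is the argument of [3]; the scaling step supplies its converse. The link between TP2 translation kernels and log-concavity is classical [11], and a related criterion for bivariate Pareto distributions appears in [10]. For smooth $A$, condition (c) says that $t(1-t)F_A'(t)/F_A(t)$ is non-increasing where $F_A>0$. In that setting, its equivalence with (b) is in [3, Theorem 5.8 and Remark 5.9].

The following corollary contains all assertions of [3, Theorem 5.6].

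**Corollary 5.2.** *Let $C$ be an extreme value copula with Pickands dependence function $A$.*

1. *If $D^+A(0)=0$, then $C$ is MK-TP2.*
2. *If $-1<D^+A(0)<0$, then $C$ is not MK-TP2.*
3. *If $C$ is MK-TP2, then $D^+A$ has at most one discontinuity in $(0,1)$, and equals $-1$ to the left of any such point.*
4. *If, for some $t^*\in[0,1/2]$, we have $D^+A=-1$ on $[0,t^*)$ and $F_A\circ h$ is TP2 on $\{h\ge t^*\}$, then $C$ is MK-TP2.*

**Proof.** The limits of $G$ at $-\infty$ and $+\infty$ are $1$ and $1+D^+A(0)$. In case (1), $G\equiv1$. In case (2), $\log G$ is bounded and non-constant on $\mathbb R$, so it is not concave.

(3) By (c), $G$ is continuous on $(-\infty,b)$, and it vanishes on $(b,\infty)$. Thus $F_A$, and with it $D^+A$, can jump only at $t_0:=1/(1+e^b)$. For $t<t_0$ we have $F_A(t)=0$. Since $A(t)\ge1-t$ and $D^+A\ge-1$, this forces $D^+A(t)=-1$.

(4) Here $F_A=0$ on $[0,t^*)$. On a rectangle $[u_1,u_2]\times[v_1,v_2]$, the function $h$ is smallest at $(u_2,v_1)$. So either the rectangle lies in $\{h\ge t^*\}$, or $F_A(h(u_2,v_1))=0$. In both cases $F_A\circ h$ satisfies (3.1), which gives (b). ∎

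## 6 Supplementary material

Functions with non-decreasing increments are known as Wright-convex [13], and it is classical that the monotone ones are convex. The case needed above has a direct proof by the usual device of integral means.

**Lemma 6.1.** *Let $f$ be a real-valued, monotone, left-continuous function on an open interval. Then $f$ is convex if and only if, for every $\delta>0$, the map $x\mapsto f(x)-f(x-\delta)$ is non-decreasing where defined.*

**Proof.** The chord slopes of a convex function are non-decreasing, which gives necessity. Conversely, the mean
$$
f_\delta(x):=\frac1\delta\int_{x-\delta}^x f(t)\,dt
$$
is locally Lipschitz and has the non-decreasing left derivative $(f(x)-f(x-\delta))/\delta$. So $f_\delta$ is convex. By left-continuity, $f_\delta\to f$ pointwise as $\delta\downarrow0$. Hence $f$ is convex. ∎
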